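# Global Attack-resilient Estimation of Detectable Switched Nonlinear Stochastic Systems with Time-varying Hidden Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the state and the attack vector of a sampled nonlinear stochastic system whose dynamics and attacked sensors both switch without the defender's knowledge. The system is assumed to be Lipschitz and globally detectable, with bounded differences between modes. The attack on the dynamics is Lipschitz in time, and the noises are martingale differences of bounded variance. For each confidence level and all small sampling periods $\epsilon$, we construct an estimator that forgets any initial error exponentially fast. The noises need not be small. Let $\sigma^2$ bound the measurement noise variance and let $\tau$ be the median dwell time of the sensor attack. Under a linear detectability gain and a relative degree condition, the residual errors of the state and the attack vector are of orders

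$$(\sigma^2\epsilon\ln(1/\epsilon))^{1/3}+(\sigma^2\epsilon/\tau)^{1/2}\quad\text{and}\quad(\sigma^2\epsilon)^{1/5}+(\sigma^2\epsilon/\tau)^{1/4},$$

apart from process noise and discretization terms. In the small-error regime, with $\sigma\le1$ not too small relative to $\epsilon$, these orders are minimax optimal over the class. For time-invariant systems on compact domains with a bounded rate of switching attacks, the detectability condition is also necessary if the attacked sensors may change freely. The estimator requires a nonconvex search, and no complexity bound is claimed.

## 1 Introduction

An attacker of a cyber-physical system can corrupt sensors, add signals to actuators, and switch the plant between operating modes. The attacker can also change targets while the estimator is running. A guarantee should therefore concern the estimate that the defender actually outputs, and it should survive such changes.

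Kim, Guo, Zhu and Liu [1] treat this problem with a bank of unknown input filters, one for each mode. Their Theorem 5.1 states that the estimation errors are practically exponentially stable in probability (PESp). It concerns the filter of the true mode, which the defender does not know, and it assumes that this mode never changes. It also requires small noises and a small initial error. Time-varying modes are examined there only by simulation.

**Literature review.** Paper [2] proves PESp for a recursive filter with additive unknown inputs. Paper [3] studies hidden modes in linear stochastic systems. Paper [4] designs set-valued observers for nonlinear systems with bounded noise and a constant hidden mode. Paper [5] gives optimal guarantees for linear Gaussian systems with a fixed set of attacked sensors. Changing sets of attacked sensors are allowed in [6] for linear systems and in [7] for uniformly observable nonlinear systems.

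The most general result on unknown inputs that we know is [8]. It shows that a nonlinear version of the strong* detectability of [9] is necessary and sufficient for robust estimation in discrete time. Its error bounds depend on the amplitudes of the noise samples, so they gain nothing from averaging. Our detectability condition belongs to the same family as those of [8,10]. Comparing a fitted trajectory with the true one through such a condition is the standard argument of full information estimation.

We also borrow from statistics. Majority tests on block averages come from the median-of-means method [11]. Estimation by local residual tests appears in [12]. The exponents $1/3$ and $1/5$, and the Gaussian testing arguments for them, are classical in nonparametric regression [13,14]. An error floor equal to the inverse square root of the batch size is known for untrusted batches [15], and it is the closest analogue of our dwell time term.

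**Contributions.** Under the assumptions of Sections 3 and 5, we obtain the following results.

- Theorem 5.1 bounds the error of the estimator's actual output under time-varying hidden modes. The initial error and the noise variances are arbitrary, and the attacks may be adaptive and unbounded. If the process noise is scaled as in [1] and $\tau$ is fixed, the residual error vanishes with the sampling period.
- Theorem 5.2 shows that a causal attacker who can move among all sensors can hide an output bias of order $\sigma\sqrt{\epsilon/\tau}$ perfectly, for a suitable bounded noise. Against this attacker, with unconstrained trajectories, fixed $\sigma$ and vanishing process noise, consistent estimation is possible exactly when $\tau/\epsilon\to\infty$.
- Theorem 5.3 gives one system with linear detectability gain on which our bounds are optimal up to constants, including logarithms. It assumes Brownian process noise and a stated parameter range.
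- Theorem 5.4 shows that the detectability condition is necessary for time-invariant systems on compact domains, with a bounded rate of switching attacks and freely moving sensor attacks.

To our knowledge, the first three results have no earlier counterpart for hidden-mode nonlinear systems. Our estimator differs from that of [1], and our hypotheses are global. Section 6 explains why the usual local hypotheses cannot suffice.

**Paper organization.** Section 2 gives an example and Section 3 states the problem. Section 4 constructs the estimator. Section 5 presents the results, and Section 6 discusses their scope. The proofs of the results of Section 5 are collected in Section 7.

**Notations.** An estimate of $z$ is $\hat z$, and its error is $\tilde z=z-\hat z$. For two objects $z,z'$ we put $\Delta z=z-z'$. We write $r_+=\max\{r,0\}$ and $\operatorname{osc}(w;I)=\sup_{r,r'\in I}\|w(r)-w(r')\|$. The defender has a guess $\bar x_0$ of the initial state, and $e_0=\|x(0)-\bar x_0\|$.

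The positive constants $c,C$ may change from line to line. They depend only on the dimensions, the number of modes, and the constants and moduli in the assumptions. They never depend on $\epsilon,\sigma,q,\tau,\gamma,t$ or $e_0$.

**Definition 1.1.** An error $\tilde z_k$ is *globally PESp at level $\gamma$ with radius $R$* if there are $\alpha,\lambda,T>0$ such that

$$P\big(\|\tilde z_k\|\le\alpha e^{-\lambda t_k}e_0+R\big)\ge1-\gamma$$

for all sampling times $t_k\ge T$, all initial errors, and all permitted attacks and noises.

The waiting time $T$ appears because nothing is known about the initial attack vector.

## 2 Motivating example

In the power network of [1], bus $b$ has phase $\theta_b$ and frequency $\varphi_b$. Apart from process noise, they obey

$$\dot\theta_b=\varphi_b,\qquad m_b\dot\varphi_b=-D_b\varphi_b-\sum_{b'}i_{bb'}(t)\,t_{bb'}\sin(\theta_b-\theta_{b'})+P_b(t)+d_b(t).\tag{1}$$

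The net injection $P_b$ is known. The attacker chooses the actuator signal $d_b$ and some breaker positions $i_{bb'}\in\{0,1\}$, and corrupts a changing set of meters.

Even without switching, the filter of [1] does not benefit from fast sampling. Take $\dot x=d$ and $y_k=x(t_k)+v_k$. The filter then returns $y_k$ for the state and $(y_k-y_{k-1})/\epsilon$ for the attack. Its errors have sizes $\sigma$ and $\sigma/\epsilon$. We would like both errors to tend to zero, also for (1) and while the attacker switches.

## 3 Problem formulation

**System model.** Let $t_k=k\epsilon$ with $0<\epsilon<1$. Consider

$$\begin{aligned}x(t)&=x(0)+\int_0^tf_{i(r)}(x(r),d(r),r)\,dr+w(t),\\ y_k&=h_{a_k}(x(t_k),t_k)+Dd(t_k)+d_{s,k}+v_k,\qquad d_{s,k}\in V_{a_k},\quad k\ge1.\end{aligned}\tag{2}$$

Here $x\in\mathbb R^n$ and $y_k\in\mathbb R^p$. The dynamic mode $i(t)$ lies in a finite set $\mathbb M^I$. The measurement mode $a_k$ lies in a set $\mathbb M^A$ with $M$ elements. The subspace $V_a\subseteq\mathbb R^p$ describes the sensors attacked in mode $a$. Known inputs are absorbed into the dependence on time. Define $g_{a,i}=\partial_th_a+(\partial_xh_a)f_i$, and fix $L\ge1$.

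**Assumption 3.1.** Each $f_i$ is measurable and locally bounded. Each $h_a$ is $C^1$ and is $L$-Lipschitz in $x$. The functions $f_i$ and $g_{a,i}$ are $L$-Lipschitz in $(x,d)$. Moreover, $\|D\|\le L$, and at equal arguments

$$\|f_i-f_{i'}\|\le L,\qquad\|g_{a,i}-g_{a',i'}\|\le L.$$

The vector fields themselves may be unbounded and unstable.

**Assumption 3.2.** The process $w$ is continuous. There is a filtration $(\mathcal F_k)$ such that $v_k$, $a_k$ and $w|_{[0,t_k]}$ are $\mathcal F_k$-measurable. For some $\sigma>0$ and $q\ge0$,

$$\begin{gathered}\mathbb E[v_k\mid\mathcal F_{k-1}]=0,\qquad\mathbb E[\|v_k\|^2\mid\mathcal F_{k-1}]\le\sigma^2,\\ \mathbb E[w(t_k)-w(t_{k-1})\mid\mathcal F_{k-1}]=0,\qquad\mathbb E[\operatorname{osc}(w;[t_{k-1},t_k])^2]\le q\epsilon.\end{gathered}$$

Brownian motion is allowed. So is the model of [1], where a noise of covariance $Q$ is held over each sampling interval. In that model $q=\epsilon\operatorname{tr}Q$.

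**Attack model.** The attack vector $d$ is $L$-Lipschitz in time, as in [1]. It can act on actuators and, through $D$, on sensors. The additional sensor attack $d_{s,k}\in V_{a_k}$ is arbitrary. Neither needs to be bounded. All attacks may depend on the state, the noises and the estimates.

Let $k_1<k_2<\cdots$ be the indices with $a_k\ne a_{k-1}$. Put $k_j=\infty$ if there are fewer than $j$ of them.

**Assumption 3.3.** There are an integer $N\ge1$ and a number $\tau\ge\epsilon$ such that, on $\{k_j<\infty\}$,

$$P\big(\epsilon(k_{j+N}-k_j)\ge\tau\mid\mathcal F_{k_j}\big)\ge1/2.$$

We call $\tau$ the *median dwell time*. The assumption covers average dwell time $\tau$ [16], and Markov switching with probability at most $\epsilon/(2\tau)$ per sample. For $\tau=\epsilon$ it imposes no restriction.

**Knowledge of the defender.** A *trajectory* on an interval is a tuple $(x,d,i,w)$ that obeys the dynamics in (2), with $w$ continuous, $d$ $L$-Lipschitz and $i$ measurable. The defender knows the model, the constants above, and a family $\mathcal T$ of *admissible* trajectories. This family contains the true trajectory and is closed under restriction to subintervals. It may contain all trajectories, in which case $i$ switches arbitrarily. It may also encode state constraints, sparsity of $d$, or rules for $i$.

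**Objective.** Given $\gamma\in(0,1/16]$, estimate $x(t_k)$ and $d(t_k)$ from $y_1,\dots,y_k$ with the smallest possible radii. The guarantee at time $t_k$ must cover every trajectory that is admissible on $[0,t_k]$.

## 4 Estimator design

A block average reduces the measurement noise, but a block during which the attacked sensors change may be useless. We therefore ask a candidate trajectory to explain only most of the block averages.

### 4.1 Preliminaries

Put

$$\eta=\sigma^2\epsilon,\qquad\ell=\ln(1/\gamma),\qquad\Lambda=\ln(1/(\epsilon\gamma)).$$

Let $\omega=\sqrt{q/\gamma}$ in general. If $w$ is known to be a Brownian motion with constant, possibly singular, covariance, let $\omega=\sqrt{q\ell}$. Define

$$\begin{aligned}\rho_0&=(\eta\Lambda)^{1/3}+\epsilon\Lambda,\\ \rho_x&=\rho_0+(\eta/\tau)^{1/2}+\omega,\\ \rho_d&=(\eta\ell)^{1/5}+\epsilon\ell+(\eta/\tau)^{1/4}+\omega^{2/3}.\end{aligned}\tag{3}$$

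For $r\ge\epsilon$ let

$$m(r)=\max\big\{1,\lfloor\epsilon^{-1}\min\{r,\tau/(48N)\}\rfloor\big\}.$$

We use the block sizes $m_1=m(\rho_0/\Lambda)$ and $m_2=m(\rho_d/\ell)$, with thresholds $\nu_j=256\sigma/\sqrt{m_j}$. Since $\frac12\min\{r,\tau/(48N)\}\le m(r)\epsilon\le r$, we have

$$m_1\epsilon\le\rho_0/\Lambda,\qquad m_2\epsilon\le\rho_d/\ell,\qquad\nu_1\le C\rho_x,\qquad\nu_2\le C\rho_d^2.\tag{4}$$

The other design parameters are

$$\mu=\frac1{192N},\qquad b=\frac1\mu\ln\frac{80}{\mu\epsilon\gamma}\le C\Lambda,\qquad W=\Big(12M^2+\frac4\mu\Big)\rho_d,$$

and a constant $c_w$, depending only on $n$, which is fixed in (15).

### 4.2 Algorithm statement

Fix a sampling time $t\ge1$. Let $K=\lfloor t\rfloor$ and $s_j=t-jt/K$. The *periods* $I_j=[s_j,s_{j-1}]$, $1\le j\le K$, have length in $[1,2)$ and are numbered from the present backwards.

Split the samples in $(s_j,s_{j-1}]$ into consecutive blocks of $m_1$ samples, and discard the remainder. If $W\le1$, put $J=[t-W,t]$ and split the samples in $(t-W,t]$ likewise into blocks of $m_2$ samples.

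A trajectory *matches* a block $\mathcal B$ if, for some $a\in\mathbb M^A$,

$$\operatorname{dist}\Big(\frac1{|\mathcal B|}\sum_{k\in\mathcal B}\big[y_k-h_a(x(t_k),t_k)-Dd(t_k)\big],\,V_a\Big)<\frac{256\sigma}{\sqrt{|\mathcal B|}}.\tag{5}$$

A nonempty run of consecutive blocks is *bad* if at least one third of its blocks are not matched. Let $B_j$ be the length of the longest bad run in period $j$, or zero if there is none.

**Algorithm 1.**

1. Accept an admissible trajectory on $[0,t]$ if it passes the following tests.
   - (T1) $B_1+\dots+B_j\le jb$ for all $j\le K$, and $B_K\le b$.
   - (T2) $\operatorname{osc}(w;I_j)\le c_wj\omega$ for all $j\le K$.
   - (T3) If $W\le1$, the run of all blocks of $J$ is not bad, and $\operatorname{osc}(w;J)\le c_w\omega\sqrt W$.
2. Choose an accepted trajectory that minimizes $\|x(0)-\bar x_0\|$ to within $\rho_0$.
3. Return its values $x(t)$ and $d(t)$. If no trajectory is accepted, return zero.

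Test (T1) is cumulative because a long record will contain some periods with no usable data. The test permits such periods and limits their total effect.

The choice in step 2 can be made measurably. By (5), each candidate is accepted on an open set of data. For each integer $j$, the union of these sets over candidates with $\|x(0)-\bar x_0\|<j\rho_0$ has a countable subcover. Take the least feasible $j$ and the first accepted candidate in its list.

## 5 Analysis

For two points $(x,d)$ and $(x',d')$ at time $r$, define

$$\zeta_{aa'}=h_a(x,r)-h_{a'}(x',r)+D(d-d'),\qquad\delta=\min_{a,a'}\|\Pi_{aa'}\zeta_{aa'}\|,$$

where $\Pi_{aa'}$ is the orthogonal projection onto $(V_a+V_{a'})^\perp$. Thus $\delta$ is the part of the output difference that sensor attacks cannot explain. For two trajectories on an interval $I$, put

$$\Omega=\operatorname{osc}(w;I)+\operatorname{osc}(w';I),\qquad\mathcal E=\sup_I\delta+\Omega.$$

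A *modulus* is a continuous, concave, nondecreasing function $\kappa$ on $[0,\infty)$ with $\kappa(0)=0$ and $\kappa(r)\ge r$.

**Assumption 5.1 (detectability).** There are moduli $\kappa_x,\kappa_d$ such that any two admissible trajectories on $[s,t]$, with $1\le t-s\le2$, satisfy

$$\|\Delta x(t)\|\le\tfrac14\|\Delta x(s)\|+\kappa_x(\mathcal E),\qquad\|\Delta d(t)\|\le L\|\Delta x(s)\|+\kappa_d(\mathcal E).\tag{6}$$

The length one is a choice of time unit. Changing the unit rescales $\epsilon,\tau,q$ and $L$ by constant factors. The assumption does not require that modes be distinguishable.

The next assumption is used in Theorem 5.1 only for the sharper attack bound. It is the counterpart of the two invertibility conditions in [1], and it says that $d$ shows in the output or in its first derivative.

**Assumption 5.2 (relative degree).** For every $t$ and $a,a'$, there are matrices $F_1,F_2$ of norm at most $L$ that vanish on $V_a+V_{a'}$ and satisfy $F_2D=0$ and

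$$\Delta d^T\Big(F_1\big[h_a(x,r)-h_{a'}(x,r)+D\Delta d\big]+F_2\big[g_{a,i}(x,d,r)-g_{a',i'}(x,d',r)\big]\Big)\ge\|\Delta d\|^2\tag{7}$$

for all $x,d,d',i,i'$ and all $r\ge0$ in $[t-1/L,t]$.

**Theorem 5.1.** Let Assumptions 3.1–3.3 and 5.1 hold. There are $c,C>0$ such that, if $\rho_0\le c$, then for each $t_k\ge1$ the output of Algorithm 1 has the following properties with probability at least $1-\gamma$.

(a) The errors satisfy

$$\|\tilde x_k\|\le C\big(2^{-t_k}e_0+\kappa_x(\rho_x)\big),\qquad\|\tilde d_k\|\le C\big(2^{-t_k}e_0+\kappa_x(\rho_x)+\kappa_d(\rho_x)\big).$$

(b) If Assumption 5.2 also holds and $\rho_d\le c$, then

$$\|\tilde d_k\|\le C\big(2^{-t_k}e_0+\kappa_x(\rho_x)+\rho_d\big).$$

Theorem 5.1 is proven in Section 7.2. For any $\sigma$ and $\gamma$, the condition $\rho_0\le c$ holds once $\epsilon$ is small. Part (a) places no restriction on $q$, $\tau$ or $e_0$.

**Remark 5.1.** Take the noise model of [1], with arbitrary fixed covariances and fixed $\tau,\gamma$. Both radii then tend to zero with $\epsilon$. If $\kappa_x$ is linear and Assumption 5.2 holds, they are $O((\epsilon\ln(1/\epsilon))^{1/3})$ and $O(\epsilon^{1/5})$.

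When there is one measurement mode and $V_a=\{0\}$, the proof also shows that $D\tilde d_k$ obeys the same bound as $\tilde x_k$. This covers the directly measured component, called $d_1$ in [1]. ■

Detectability can be checked by a pointwise inequality.

**Lemma 5.1.** Let Assumptions 3.1 and 5.2 hold. Suppose there are $\lambda>0$ and a $C^1$ matrix function $S(t)$, with $S$ and $\dot S$ bounded, such that at all arguments

$$\begin{gathered}\|\Delta x\|\le L(\|S\Delta x\|+\delta),\\ (S\Delta x)^T\big(\dot S\Delta x+S[f_i(x,d,t)-f_{i'}(x',d',t)]\big)\le-\lambda\|S\Delta x\|^2+L\delta\|S\Delta x\|.\end{gathered}\tag{8}$$

Then, in a suitable time unit and with a larger $L$, Assumption 5.1 holds for the family of all trajectories, with $\kappa_x(r)=Cr$ and $\kappa_d(r)=C(\sqrt r+r)$.

We turn to lower bounds. Call $R$ an *attainable radius* at time $t_k$ if some estimator that knows $x(0)$ has error at most $R$ with probability at least $1-\gamma$, under all permitted attacks and noises. Say that *all sensors are exposed* if $h_a=h$ for every $a$ and each coordinate axis of $\mathbb R^p$ lies in some $V_a$.

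**Theorem 5.2.** Suppose all sensors are exposed. Take two admissible trajectories with $w=0$ whose outputs $h+Dd$ differ by at most $\sqrt{\eta/\tau}/(6p^4)$ in each coordinate at each sample. For each trajectory there are a causal sensor attack and a bounded measurement noise, satisfying Assumptions 3.2 and 3.3, such that the two measurement sequences have the same law.

**Corollary 5.1.** Let the assumptions of Theorem 5.1(a) hold, with all trajectories admissible, all sensors exposed and $\dim d\ge1$. Fix $\sigma$ and $\gamma$, and let $\epsilon,q\to0$. Radii that tend to zero are attainable for both $x$ and $d$ if and only if $\tau/\epsilon\to\infty$.

**Theorem 5.3.** There is one system with $n=3$ that satisfies Assumptions 3.1, 5.1 and 5.2, with linear $\kappa_x$, and has the following property. Let the process noise be Brownian, and let

$$\epsilon\Lambda\le\sigma\le1,\qquad q\ell\le1,\qquad\tau\ge\epsilon.\tag{9}$$

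At every $t_k\ge1$, each attainable radius is at least $c\rho_x$ for the state and at least $c\rho_d$ for the attack vector.

Under (9) we have $\rho_x\le C\rho_d$, as checked in Section 7.5. For small $\rho_d$, Theorems 5.1 and 5.3 therefore agree up to constants in all five parameters $\epsilon,\sigma,q,\tau,\gamma$.

**Theorem 5.4.** Let Assumption 3.1 hold with $f_i,h_a$ independent of time. Let $\mathcal T$ consist of all trajectories for which $(x,d)$ stays in a given compact set and $i$ has at most a given number of switches in each open unit interval. The following are equivalent.

(i) There are $\alpha,\lambda,T>0$ such that any two admissible trajectories on $[0,t]$, $t\ge T$, with $\mathcal E=0$ satisfy
$$\|\Delta x(t)\|+\|\Delta d(t)\|\le\alpha e^{-\lambda t}\|\Delta x(0)\|.$$

(ii) Assumption 5.1 holds in some time unit.

(iii) For $\tau=\epsilon$ and $\gamma=1/16$, there are estimators whose state and attack errors are globally PESp, with fixed $\alpha,\lambda,T$ and with radii that tend to zero as $\epsilon,\sigma,q\to0$.

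In this setting, the existence of any estimator satisfying (iii) in the small-noise limit implies that Theorem 5.1 applies at every noise level.

## 6 Discussion: Scope of the assumptions

### 6.1 The power network

System (1) has linear outputs, Lipschitz dynamics and bounded differences between modes, so Assumption 3.1 holds. Suppose each phase and frequency is read either by a trusted sensor, or by three sensors of which at most one is attacked at a time. Then $\|\Delta x\|\le\delta$, and (8) holds with $S=0$.

Suppose also that no switchable line ends at a bus with a vulnerable actuator. Then (7) holds with $F_1=0$. For each vulnerable bus, $F_2$ selects a frequency reading that is clean in both measurement modes and multiplies it by $m_b$.

The attack locations in the 68-bus study of [1] meet these conditions. Theorem 5.1 thus applies to that network under Lipschitz actuator attacks and arbitrary switching of the vulnerable lines.

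### 6.2 Linear systems

In the coordinates of [1], a time-invariant linear mode reads

$$\dot x=Ax+G_1d_1+G_2d_2,\qquad z_1=C_1x+\Sigma d_1,\quad z_2=C_2x,\quad z_3=C_3x,$$

with $\Sigma$ and $C_2G_2$ invertible. Here $\delta=\|\Delta z\|$. Inequality (7) holds with $F_1z=(r\Sigma^{-1}z_1,0)$ and $F_2z=(0,2(C_2G_2)^{-1}z_2)$, for large $r$.

Let $\Gamma=I-G_2(C_2G_2)^{-1}C_2$ and $\bar A=\Gamma(A-G_1\Sigma^{-1}C_1)$. Then

$$\Delta x=\Gamma\Delta x+O(\delta),\qquad\Gamma\Delta f=\bar A\Gamma\Delta x+O(\delta),\qquad C_3\Gamma\Delta x=O(\delta).$$

Suppose $(C_3,\bar A)$ is detectable on $\ker C_2$. Choose a stabilizing output injection and a Lyapunov matrix $P$ on that subspace. Then $S=P^{1/2}\Gamma$ satisfies (8). The observability condition in [1, Lemma 5.1] implies this detectability condition, because the transition matrix there equals $I+\epsilon\bar A$ on $\ker C_2$.

### 6.3 Local conditions do not suffice

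Assumption 5.3 of [1] requires linearization remainders of size $o(\|\tilde x\|^2)$. A smooth function with nonzero curvature gives only $O(\|\tilde x\|^2)$. With that weaker bound, local conditions cannot give a guarantee that is uniform in time. The reason is the classical cycle slip of phase tracking [17].

Let $x$ be a scalar Brownian motion and $y_k=(\cos x(t_k),\sin x(t_k))+v_k$, with independent noise. The Jacobians are bounded, the linearization is uniformly observable, and the remainder is at most $\tilde x^2/2$. Yet $P(|\tilde x_k|\le R)\to0$ for every estimator and every $R$, however small the positive noise levels are.

To see this, call a sampled increment of $x$ *ambiguous* if it lies within distance one of $\pm\pi$. Reveal all increments modulo $2\pi$, the positions of the ambiguous ones, and the values of the others. Conditionally, the ambiguous increments are independent. Each takes two values $2\pi$ apart, with probabilities bounded away from zero. Their number tends to infinity almost surely. By the Berry–Esseen theorem, the largest conditional probability of an interval of length $2R$ tends to zero.

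### 6.4 Limitations

Algorithm 1 depends on $\gamma$ and searches a nonconvex set of trajectories over the whole record, whereas the filter of [1] is recursive. We do not claim that the hidden modes are identified. Theorem 5.3 establishes optimality over the class, and a particular system may allow smaller radii. The noise used in Theorem 5.2, and hence for the dwell time terms of Theorem 5.3, is not Gaussian.

## 7 Proofs

### 7.1 Two deterministic lemmas

For two trajectories write $e=\|\Delta x\|+\|\Delta d\|$. For fixed $a,a'$, write $\zeta=\zeta_{aa'}$, $\Pi=\Pi_{aa'}$ and

$$\Delta g(r)=g_{a,i(r)}(x(r),d(r),r)-g_{a',i'(r)}(x'(r),d'(r),r).$$

**Lemma 7.1.** Let Assumption 3.1 hold. For two trajectories on an interval $I$ with $|I|\le2$, and for $r_0,r,r'\in I$,

$$\|\Delta x(r)-\Delta x(r_0)\|+\|\Delta d(r)-\Delta d(r_0)\|\le C\big(|I|(1+e(r_0))+\Omega\big),\tag{10}$$

$$\Big\|\zeta(r')-\zeta(r)-D[\Delta d(r')-\Delta d(r)]-\int_r^{r'}\Delta g\Big\|\le C\Omega,\tag{11}$$

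$$\|\zeta(r')-\zeta(r)\|\le C\big(|r'-r|(1+e(r_0))+\Omega\big).\tag{12}$$

**PROOF.** The two drifts differ by at most $L(1+e)$, and $\Delta d$ is $2L$-Lipschitz. Gronwall's inequality, applied forwards and backwards from $r_0$, gives (10).

For (11), assume $r<r'$. Let $x^\circ$ solve the noise-free equation with the same $d,i$ and with $x^\circ(r)=x(r)$. Then $\|x-x^\circ\|\le C\operatorname{osc}(w;I)$ on $[r,r']$. By the chain rule, the increment of $h_a$ along $x^\circ$ is the integral of $g_{a,i}$ along $x^\circ$. Replacing $x^\circ$ by $x$ costs at most $C\operatorname{osc}(w;I)$. Do the same for the second trajectory and subtract.

Finally, (12) follows from (10), (11) and $\|\Delta g\|\le L(1+e)$. ■

**Lemma 7.2.** Let Assumptions 3.1 and 5.2 hold. Consider two trajectories on $J=[t-W,t]$, where $0<W\le c$. Suppose that a finite nonempty set $\mathcal K$ and its translate $\mathcal K+\Theta$ lie in $J$, with $\Theta\ge W/(12M^2)$. Suppose that, for one pair $a,a'$, the average of $\Pi\zeta$ over each of these two sets has norm at most $\nu$. Then

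$$\|\Delta d(t)\|\le C\Big(\|\Delta x(t)\|+W+\frac{\nu+\Omega}W\Big).\tag{13}$$

**PROOF.** Put $z=\Delta d(t)$ and $X=\|\Delta x(t)\|+W(1+\|z\|)+\Omega$. By (10), $\|\Delta x\|\le CX$ on $J$. Both attack vectors stay within $LW$ of their values at $t$.

Apply (7) at $(x(r),d(t),d'(t),i(r),i'(r))$ and use the Lipschitz bounds. For all $r\in J$ this gives

$$z^T\big(F_1\zeta(r)+F_2\Delta g(r)\big)\ge\|z\|^2-C\|z\|X.$$

Since $F_1=F_1\Pi$, the hypothesis and (12) give $\|F_1\zeta(r)\|\le C(\nu+X)$. Hence

$$z^TF_2\Delta g(r)\ge\|z\|^2-C\|z\|(\nu+X).$$

Integrate over $[r,r+\Theta]$ and average over $r\in\mathcal K$. By (11), $F_2D=0$ and $F_2=F_2\Pi$, the resulting left side is at most $C\|z\|(\nu+\Omega)$. Therefore $\|z\|\le C(X+(\nu+\Omega)/W)$. For small $c$, the term $CW\|z\|$ can be moved to the left. ■

### 7.2 Proof of Theorem 5.1

Fix $t=t_k$. Claims A.1 and A.2 show that the true trajectory is accepted with high probability. Claims A.3–A.5 are deterministic and show that any two accepted trajectories end close to each other.

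Call a block of size $m$ *noisy* if the average of its measurement noises has norm at least $256\sigma/\sqrt m$. Call it *spoiled* if it is noisy or if the measurement mode is not constant on it. The true trajectory matches every block that is not spoiled.

**Claim A.1.** Fix a run of $u$ blocks. Conditionally on the past before the run, the probability that at least $u/3$ of them are spoiled is at most $3e^{-2\mu u}$.

**PROOF.** By Chebyshev's inequality, each block is noisy with conditional probability at most $2^{-16}$. A union bound over subsets shows that at least $u/6$ blocks are noisy with probability at most $2^u2^{-16u/6}\le e^{-u}$.

It remains to bound by $2e^{-2\mu u}$ the probability that at least $u/6$ blocks contain a switch. This bound exceeds one if $u<12N$, and the event is empty if $m=1$. So assume $u\ge12N$ and $m\ge2$. Then $m\epsilon\le\tau/(48N)$.

Let $G=\lceil u/(12N)\rceil$, so that $GN<u/6$. Start from the first switch at or after the beginning of the run, and consider $G$ successive spans, each ending $N$ switches later. On the event in question, all these spans end inside the run. Their total duration is at most $um\epsilon\le G\tau/4$. Hence at most $G/4$ of them last $\tau$ or longer.

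By Assumption 3.3, each span lasts that long with conditional probability at least $1/2$. Here a span that never starts is counted as long. The Azuma–Hoeffding inequality bounds the probability by $e^{-G/8}\le e^{-2\mu u}$. ■

**Claim A.2.** The true trajectory is accepted with probability at least $1-\gamma$.

**PROOF.** Define $B_j^*$ like $B_j$, with spoiled blocks in place of unmatched ones. Then $B_j\le B_j^*$. A period has at most $3/\epsilon$ blocks. By Claim A.1,

$$\mathbb E\big[e^{\mu B_j^*}\mid\mathcal F_{\lfloor s_j/\epsilon\rfloor}\big]\le1+\frac3\epsilon\sum_{u\ge1}3e^{-\mu u}\le\frac{10}{\mu\epsilon}=\frac\gamma8e^{\mu b}.\tag{14}$$

Successive conditioning and Markov's inequality give

$$P(B_1^*+\dots+B_j^*>jb)\le(\gamma/8)^j,\qquad P(B_K^*>b)\le\gamma/8.$$

So (T1) fails with probability at most $\gamma/7+\gamma/8$.

An interval $I$ with $|I|\ge\epsilon$ is covered by at most $3|I|/\epsilon$ sampling intervals. The oscillation of $w$ on $I$ is at most twice the largest norm of a partial sum of the sampled increments, plus twice the largest oscillation on one sampling interval. Doob's inequality gives $\mathbb E\operatorname{osc}(w;I)^2\le120q|I|$. In the Brownian case, the coordinatewise maximal inequality gives

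$$P\big(\operatorname{osc}(w;I)>r\sqrt{q|I|}\big)\le2ne^{-r^2/(8n)}.$$

In either case we can fix $c_w$, depending only on $n$, such that

$$P\big(\operatorname{osc}(w;I)>c_wj\omega\sqrt{|I|/2}\big)\le\frac\gamma{8j^2},\qquad j\ge1.\tag{15}$$

Thus (T2) fails with probability at most $\gamma/4$. The oscillation test in (T3) fails with probability at most $\gamma/8$.

If $W\le1$, the number $u$ of blocks in $J$ satisfies

$$u\ge\frac W{2m_2\epsilon}\ge\max\{6M^2,2\ell/\mu\}.\tag{16}$$

By Claim A.1, their run is bad with probability at most $3\gamma^4\le\gamma/8$. The failure probabilities sum to less than $\gamma$. ■

Now take any two accepted trajectories. Let $\mathcal E_j$ be the value of $\mathcal E$ on $I_j$, and put $\beta_j=(B_j+B_j'+2)m_1\epsilon$. By (T1) and (4),

$$\beta_1+\dots+\beta_j\le Cj\rho_0,\qquad\beta_K\le C\rho_0.\tag{17}$$

Define

$$U_j=\|\Delta x(s_j)\|+\frac{(\|\Delta d(s_j)\|-1)_+}{8L}\quad(0\le j<K),\qquad U_K=\|\Delta x(0)\|.$$

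We use three properties of a modulus. It is subadditive, it satisfies $\kappa(ur)\le u\kappa(r)$ for $u\ge1$, and it satisfies $\kappa(r)\le1+Cr$.

**Claim A.3.** If $\rho_0\le c$, then for $1\le j\le K$,

$$\mathcal E_j\le C\big(\beta_j(1+U_j)+j\rho_x\big).\tag{18}$$

**PROOF.** We first show that

$$\mathcal E_j\le C\big(\beta_j(1+e(s_j))+j\rho_x\big).\tag{19}$$

By (T2), $\Omega\le Cj\rho_x$ on $I_j$. Taking $a=a'$ shows that $\delta\le Le$. If $\beta_j\ge1$, then (19) follows from (10).

Suppose $\beta_j<1$. Call a block *common* if both trajectories match it. A run with no common block is bad for at least one of them, so its length is at most $B_j+B_j'$. The period has at least $1/(m_1\epsilon)-1>B_j+B_j'$ blocks. Hence, for every $r\in I_j$, there is a common block whose samples all lie within distance $\beta_j$ of $r$.

Let $a,a'$ be modes with which the two trajectories match this block. Subtracting their residuals in (5) shows that the block average of $\Pi_{aa'}\zeta_{aa'}$ has norm at most $2\nu_1$. By (12),

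$$\delta(r)\le2\nu_1+C\big(\beta_j(1+e(s_j))+\Omega\big).$$

Together with (4), this proves (19).

For $j<K$ we have $1+e(s_j)\le C(1+U_j)$, and (18) follows. For $j=K$, the Lipschitz bound on the attacks and (6) give

$$\|\Delta d(0)\|\le4L+\|\Delta d(s_{K-1})\|\le C(1+U_K+\mathcal E_K).$$

Insert this into (19). Since $\beta_K\le C\rho_0$, the term $C\beta_K\mathcal E_K$ can be moved to the left when $c$ is small. ■

**Claim A.4.** If $\rho_0\le c$, then

$$U_0+U_1\le C\big(2^{-t}\|\Delta x(0)\|+\kappa_x(\rho_x)\big),\qquad\|\Delta d(t)\|\le C\big(U_1+\kappa_d(\rho_x)\big).\tag{20}$$

**PROOF.** By (6) and $\kappa_d(r)\le1+Cr$,

$$U_{j-1}\le\tfrac38U_j+\kappa_x(\mathcal E_j)+C\mathcal E_j\le\tfrac38U_j+C\kappa_x(\mathcal E_j).$$

Now use (18) and $\beta_j\le Cj\rho_x$. We obtain

$$U_{j-1}\le\chi_jU_j+Cj\kappa_x(\rho_x),\qquad\chi_j=\tfrac38+C\kappa_x(\beta_j).\tag{21}$$

An individual factor $\chi_j$ may exceed one. However, the arithmetic–geometric mean inequality, concavity and (17) give

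$$\chi_1\cdots\chi_j\le\Big(\tfrac38+C\kappa_x\Big(\frac{\beta_1+\dots+\beta_j}j\Big)\Big)^j\le2^{-j}$$

when $c$ is small. Since $\chi_1\ge3/8$, we also have $\chi_2\cdots\chi_j\le\frac832^{-j}$. Iterate (21) and use $\sum_jj2^{-j}<\infty$ and $K>t-1$. This proves the first bound.

For the second, (6), (17) and (18) give

$$\|\Delta d(t)\|\le LU_1+C\kappa_d(\rho_0)(1+U_1)+C\kappa_d(\rho_x)\le C\big(U_1+\kappa_d(\rho_x)\big).\qquad■$$

**Claim A.5.** If Assumption 5.2 holds and $\rho_d\le c$, then $\|\Delta d(t)\|\le C(\|\Delta x(t)\|+\rho_d)$.

**PROOF.** By (T3), more than one third of the $u$ blocks of $J$ are common. Label each common block by a pair $(a,a')$ of matching modes. By (16), some label occurs at least $u/(3M^2)\ge2$ times. Its first and last blocks are translates of one another by

$$\Theta\ge\frac{um_2\epsilon}{6M^2}\ge\frac W{12M^2}.$$

Apply Lemma 7.2 with $\nu=2\nu_2\le C\rho_d^2$ and $\Omega\le2c_w\omega\sqrt W\le C\rho_d^2$. ■

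On the event of Claim A.2, both the true and the chosen trajectory are accepted. Step 2 of Algorithm 1 gives $\|\Delta x(0)\|\le2e_0+\rho_0$. Since $\rho_0\le\kappa_x(\rho_x)$, Claim A.4 proves (a), and Claim A.5 then proves (b).

The last assertion of Remark 5.1 follows from (18), (20) and $\|D\Delta d(t)\|\le\mathcal E_1+L\|\Delta x(t)\|$. ■

### 7.3 Proof of Lemma 5.1

Take two trajectories on $[s,t]$. Put $\check x(r)=x(r)-w(r)+w(s)$, and define $\check x'$ in the same way. These paths are absolutely continuous and lie within $\mathcal E$ of $x$ and $x'$. Their derivatives differ by at most $L\mathcal E$ from the vector fields evaluated along them. Their discrepancy $\delta$ is at most $C\mathcal E$.

For $\xi=S\Delta\check x$, the second inequality in (8) gives, almost everywhere,

$$\tfrac12\tfrac d{dr}\|\xi\|^2\le-\lambda\|\xi\|^2+C\mathcal E\|\xi\|\le-\tfrac\lambda2\|\xi\|^2+C\mathcal E^2.$$

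The first inequality in (8) then yields

$$\|\Delta x(t)\|\le Ce^{-\lambda(t-s)/2}\|\Delta x(s)\|+C\mathcal E.$$

Choose $T\ge1$ such that the first coefficient is at most $1/4$ for $t-s\ge T$.

Next let $0<W\le c$. Among the $M^2+1$ times $t-jW/M^2$, $0\le j\le M^2$, two share a minimizing pair in the definition of $\delta$. Lemma 7.2, with a singleton $\mathcal K$, gives $\|\Delta d(t)\|\le C(\|\Delta x(t)\|+W+\mathcal E/W)$. Taking the infimum over $W$, we get

$$\|\Delta d(t)\|\le C\big(\|\Delta x(t)\|+\sqrt{\mathcal E}+\mathcal E\big).\tag{22}$$

With $T$ as the time unit, this proves (6). Note that (22) uses only Assumptions 3.1 and 5.2. ■

### 7.4 Proofs of Theorem 5.2 and Corollary 5.1

The attacker uses one sensor to cancel the average bias of that sensor across the possible attack locations. It tracks the posterior probability of each location, and draws a new location when one of these probabilities becomes small.

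Let $z_k,z_k'$ be the two noise-free outputs and let $\bar z_k$ be their midpoint. We treat the first trajectory; the second is symmetric. Put

$$\sigma'=\frac\sigma p,\qquad\bar\theta=\frac{\sqrt{\epsilon/\tau}}{12p^3}.$$

At a given sample write $z_k-\bar z_k=\sigma'\theta$. By hypothesis, $|\theta_j|\le\bar\theta$ for all $j$.

At a *restart*, draw a sensor $j^*$ uniformly, select a fixed mode whose subspace contains its axis, and set $\pi=(1/p,\dots,1/p)$. Begin with a restart. At each sample, draw $\xi\in\{-1,1\}^p$ with probabilities

$$2^{-p}\Big(1+\theta^T\xi-\frac{\theta_{j^*}\xi_{j^*}}{\pi_{j^*}}\Big),\tag{23}$$

and output $y_k=\bar z_k+\sigma'\xi$. Then update

$$\pi_j\leftarrow\pi_j(1+\theta^T\xi)-\theta_j\xi_j.\tag{24}$$

Restart before the next sample if $\min_j\pi_j<1/(4p)$. The weights (23) sum to one, and they are positive because $5p\bar\theta<1$.

**Claim B.1.** The successive vectors $\xi$ are independent and uniform.

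**PROOF.** Suppose $\pi$ is the conditional law of $j^*$ given the past vectors $\xi$. Averaging (23) with weights $\pi$ gives $2^{-p}$. By Bayes' rule, (24) is the new conditional law. Restarts are determined by the past vectors and also preserve this property. The claim follows by induction. ■

**Claim B.2.** The outputs arise from a causal attack and a bounded noise that satisfy Assumptions 3.2 and 3.3.

**PROOF.** Let $\mathcal F_k$ be generated by the sensors $j^*$ and the vectors $\xi$ used up to sample $k$. For $j\ne j^*$ set $v_{k,j}=\sigma'(\xi_j-\theta_j)$, and set $v_{k,j^*}=0$. The remaining difference $y_k-z_k-v_k$ is supported on sensor $j^*$ and is the attack.

Under (23), $\xi_j$ has mean $\theta_j$ for $j\ne j^*$. So the noise is conditionally centered, with second moment at most $p\sigma'^2\le\sigma^2$. The attacker can draw $\xi_{j^*}$ after reading the other sensors, so no future information is used.

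A switch at sample $k$ is immediately preceded by a restart. Each update changes $\pi_j$ by at most $p\bar\theta$. Hence all $\pi_j\ge1/(2p)$ after sample $k$.

Average over $j^*$ with these weights. Then each $\pi_j$, stopped when the next restart is triggered, is a martingale. By Kolmogorov's inequality, a restart is triggered within $\lceil\tau/\epsilon\rceil\le2\tau/\epsilon$ further samples with probability at most

$$p\cdot\frac{2\tau}\epsilon(p\bar\theta)^2(4p)^2=\frac2{9p}.$$

Conditioning on the value of $j^*$ multiplies this bound by at most $2p$, which gives $4/9$. The future depends on $\mathcal F_k$ only through $(\pi,j^*)$. So Assumption 3.3 holds with $N=1$, and hence with every $N$. ■

The midpoint $\bar z_k$ is the same for both trajectories. Claim B.1 therefore proves Theorem 5.2. ■

In Corollary 5.1, sufficiency follows from Theorem 5.1(a), because $\rho_x\to0$. For necessity, compare $d=0$ with an attack whose first component at time $s$ is $(s-t+r)_+$, where $r\le1$. Use the same initial state and dynamic mode. By Gronwall's inequality, the outputs differ by at most $Cr$ on $[0,t]$. Theorem 5.2 applies with $r=c\min\{1,\sigma\sqrt{\epsilon/\tau}\}$. Every attainable radius for $d$ is then at least $r/2$. ■

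### 7.5 Proof of Theorem 5.3

Consider the drift

$$\dot x_1=i,\qquad\dot x_2=-2x_2+|i|,\qquad\dot x_3=d,\qquad i\in\{-1,0,1\}.\tag{25}$$

A trajectory is admissible if $d$ is $1$-Lipschitz and $i$ switches at most three times in each unit interval. Three sensors read $x_1$ and three read $x_3$. Any one of the six may be attacked, and $D=0$.

**Claim C.1.** System (25) satisfies Assumptions 3.1, 5.1 and 5.2, with linear $\kappa_x$.

**PROOF.** Assumption 3.1 is immediate. For any two measurement modes, each triple contains a sensor that is clean in both. Hence $|\Delta x_1|,|\Delta x_3|\le\delta$. Inequality (7) holds with $F_1=0$ and with $F_2$ selecting a clean reading of $x_3$.

An interval of length at most two splits into a bounded number of pieces on which $i$ and $i'$ are constant. On a piece with $i\ne i'$, the equation for $x_1$ bounds the length by $3\mathcal E$. Variation of constants gives

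$$|\Delta x_2(t)|\le e^{-2(t-s)}|\Delta x_2(s)|+C\mathcal E.$$

Since $e^{-2}<1/4$, the first inequality in (6) holds with linear $\kappa_x$. The second follows from (22). ■

The next claim is a standard second moment bound.

**Claim C.2.** Let $P_1,\dots,P_H$ be shifts of a Gaussian measure $P_0$ by orthogonal Cameron–Martin vectors of squared norm at most $A$. Suppose an event has probability at most $\gamma$ under $P_0$ and at least $1-\gamma$ under every other $P_j$. Then $A\ge\ln(H/(4\gamma))$.

**PROOF.** The average of the likelihood ratios $dP_j/dP_0$ has second moment at most $1+e^A/H$. The Cauchy–Schwarz inequality gives $(1-\gamma)^2\le\gamma(1+e^A/H)$. Since $\gamma\le1/16$, the claim follows. ■

Under (9), the quantities $\eta\Lambda$, $\eta/\tau$ and $\omega$ are at most one. Also $\epsilon\Lambda\le(\eta\Lambda)^{1/3}$ and $\epsilon\ell\le(\eta\ell)^{1/5}$. Since $\eta\le\epsilon$,

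$$(\eta\Lambda)^{1/3}\le(\eta\ell)^{1/3}+(\eta\ln(1/\eta))^{1/3}\le C(\eta\ell)^{1/5}.$$

This verifies $\rho_x\le C\rho_d$.

It remains to prove a lower bound for each of the three dominant terms in each radius. We start from $x(0)=0$, and set to zero every attack and noise that is not mentioned. If two hypotheses have target values more than $2R$ apart, an estimator of radius $R$ tests between them with errors at most $\gamma$.

*The term $(\eta\Lambda)^{1/3}$.* Use independent Gaussian sensor noises of variance $\sigma^2/6$. Let $r=c(\eta\Lambda)^{1/3}$ with $c\le1/16$. Place $H=\lfloor1/(2r)\rfloor\ge1/(4r)$ intervals of length $2r$, with disjoint interiors, in $[t-1,t]$.

Under alternative $j$, the mode is $+1$ on the first half of interval $j$, is $-1$ on its second half, and is zero elsewhere. Then $x_1$ is a triangular pulse of height $r$, and $x_2(t)\ge2e^{-2}r$. Under the null hypothesis the trajectory is zero. The shifts are orthogonal, and

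$$A\le\frac{18r^2}{\sigma^2}\Big(\frac{2r}\epsilon+1\Big)\le36c^3\Lambda+18c^2,\qquad\frac H{4\gamma}\ge\Big(\frac{e^\Lambda}\Lambda\Big)^{1/3}\ge e^{\Lambda/6}.$$

For small $c$, Claim C.2 excludes any state radius below $e^{-2}r$.

*The term $\sqrt{q\ell}$.* Drive $x_2$ by a Brownian motion of variance rate $q/16$. This satisfies Assumption 3.2 by Doob's inequality. Then $x_2(t)$ is Gaussian with variance at least $cq$ and is independent of the data. An interval that contains it with probability $1-\gamma$ has half-length at least $c\sqrt{q\ell}$.

For the remaining terms, compare the zero trajectory with

$$d(s)=(s-t+r)_+,\qquad x_3(s)=\tfrac12(s-t+r)_+^2,\qquad r\le1.$$

At time $t$, the attacks differ by $r$ and the noise-free states differ by $r^2/2$.

*The terms $(\eta/\tau)^{1/2}$ and $(\eta/\tau)^{1/4}$.* Theorem 5.2 applies with $r=c(\eta/\tau)^{1/4}$. The state radius is therefore at least $r^2/4$, and the attack radius is at least $r/2$.

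*The term $(\eta\ell)^{1/5}$.* Use the Gaussian sensor noise above, with $r=c(\eta\ell)^{1/5}\ge c\epsilon$. Then

$$A\le\frac{18r^4}{4\sigma^2}\Big(\frac r\epsilon+1\Big)\le9c^4\ell.$$

Since $\ln(1/(4\gamma))\ge\ell/2$, Claim C.2 with $H=1$ and small $c$ excludes any attack radius below $r/2$.

*The term $(q\ell)^{1/3}$.* Assume $q>0$. Drive $x_3$ by a Brownian motion of variance rate $q/16$, and reveal the whole path of $x_3$. Then $A=16r^3/(3q)$. The same argument applies with $r=c(q\ell)^{1/3}$. ■

### 7.6 Proof of Theorem 5.4

*(ii) implies (iii).* For $\tau=\epsilon$ we have $\eta/\tau=\sigma^2$. So $\rho_x\to0$ as $\epsilon,\sigma,q\to0$, and Theorem 5.1(a) applies.

*(iii) implies (i).* Take two trajectories on $[0,t]$, $t\ge T$, with $\mathcal E=0$. Let $\epsilon=t/k$. Since $\delta=0$, at each sample there are measurement modes and sensor attacks that make the two outputs equal. These choices are permitted because $\tau=\epsilon$. Zero noise satisfies Assumption 3.2 for all $\sigma,q$.

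Run the estimator on the common data with $\bar x_0=x(0)$. With positive probability, its four error bounds hold together. If $R$ is the larger radius, then

$$\|\Delta x(t)\|+\|\Delta d(t)\|\le2\alpha e^{-\lambda t}\|\Delta x(0)\|+4R.$$

Let $k\to\infty$ and $\sigma,q\to0$.

*(i) implies (ii).* Enlarge $T$ so that $\alpha e^{-\lambda T}\le1/4$. Let $\kappa_0(r)$ be the supremum of

$$\big(\|\Delta x(t)\|+\|\Delta d(t)\|-\tfrac14\|\Delta x(0)\|\big)_+$$

over admissible pairs on $[0,t]$ with $T\le t\le2T$ and $\mathcal E\le r$. An empty supremum is taken to be zero. Compactness of the domain makes $\kappa_0$ bounded.

We claim that $\kappa_0(r)\to0$ as $r\to0$. Otherwise there is a sequence of pairs with $\mathcal E\to0$ for which the displayed quantity stays above a positive constant. The paths $d$ and $x-w$ are uniformly Lipschitz, and the oscillations of $w$ tend to zero. Extend the paths by constants to $[0,2T]$. Along a subsequence, the terminal times converge and the paths converge uniformly.

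The number of switches is bounded. Along a further subsequence, the successive mode values are fixed and the switching times converge. The limit is an admissible pair with $\mathcal E=0$. It contradicts (i), which proves the claim.

For each $u>0$ we now have $\kappa_0(r)\le u+C_ur$ for some $C_u$. Hence the least concave majorant of $\kappa_0$ tends to zero at zero. Adding $r$ to it gives a modulus. By time invariance, (6) holds with this modulus and with time unit $T$. ■

## 8 Conclusion

For Lipschitz, globally detectable systems with bounded differences between modes, we constructed an estimator whose state and attack errors are globally PESp under time-varying hidden modes. It requires a small sampling period, but not small noises or a small initial error. With a linear detectability gain and the relative degree condition, its radii are optimal over the class for Brownian process noise, in the small-error part of the range (9). Whether a recursive estimator of low complexity attains the same radii remains open.
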